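# Fundamental Limits of PhaseMax with Non-Gaussian Sensing Vectors: A Cavity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax is a linear program for phase retrieval whose recovery threshold and error are known exactly for Gaussian sensing vectors. We determine both for isotropic log-concave sensing vectors and for vectors with i.i.d. entries of finite variance. The signal and the initial guess may be localized. The threshold formula extends to a larger class of ensembles with dependent entries. In all these ensembles the Gaussian phase transition holds for most pairs of signal and initial guess, but particular pairs can behave very differently. For an initial guess with small cosine similarity $\rho$, the critical oversampling ratio is of order $1/\rho$ in the Gaussian case. With other i.i.d. entries it can be of order $\rho^{-p}$ for any $p>0$, or exponentially large in $\rho^{-2}$.

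## I. Introduction

Suppose that a signal $\xi\in\mathbb R^n$ is observed through the magnitudes
$$y_i=|a_i^T\xi|,\qquad 1\le i\le m,$$
where the sensing vectors $a_i$ are known. Starting from an initial guess $\eta$, the PhaseMax method [1], [2] returns
$$\widehat x\in\arg\max_{x\in\mathcal P}\ \eta^Tx,\qquad \mathcal P=\{x:\ |a_i^Tx|\le y_i\text{ for all }i\}. \tag{1}$$
We normalize $\|\xi\|=\|\eta\|=1$ and choose the sign of $\xi$ so that the cosine similarity $\rho=\eta^T\xi$ is positive. The error is $\mathrm{NMSE}_n=\min_\pm\|\widehat x\pm\xi\|^2$. We study it as $n\to\infty$ with $m/n\to\alpha$.

For Gaussian sensing vectors, Dhifallah and Lu [3] used the replica method to predict the limiting error and a phase transition at
$$\frac{\pi/\alpha}{\tan(\pi/\alpha)}=1-\rho^2. \tag{2}$$
Dhifallah, Thrampoulidis and Lu [4] proved these predictions for $\alpha>2$, and Salehi, Abbasi and Hassibi [5] found the threshold for complex Gaussian vectors. Both works rest on Gordon's Gaussian comparison inequality. For general distributions, Bahmani and Romberg [6] give sufficient conditions for recovery, without a sharp constant. Universality theorems such as [7], [8] transfer Gaussian answers to other designs. As we shall see, the Gaussian answer for PhaseMax is not always correct.

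Our main contribution is an exact characterization that does not require Gaussian sensing vectors. Let $a$ be distributed as the $a_i$, and put $y=|a^T\xi|$ and $s=\operatorname{sign}(a^T\xi)$, with $\operatorname{sign}(0)=1$. Let $G\sim N(0,1)$ be independent of $a$. We show that the critical oversampling ratio is given by
$$\boxed{\ \frac1{\alpha_c}=\inf_{\mu\in\mathbb R^n:\ \eta^T\mu\ge0}\ \mathbb E\,\big(G+s\,a^T\mu\big)_+^2 .\ } \tag{3}$$
Above $\alpha_c$, the signal is the unique solution of (1) with high probability (w.h.p.). Below $\alpha_c$, the error stays away from zero. For i.i.d. and log-concave ensembles we compute it from a deterministic convex program. For Gaussian $a$, formula (3) reduces to (2).

The proof begins with a leave-one-out, or cavity, analysis of a softened problem, in the manner of El Karoui [9]. It represents the projection of the estimator on a fresh sensing vector as the projection of its mean plus an independent Gaussian. Descriptions of this type have been developed for regularized risk minimization in [10]–[12], and we prove the version we need. Three further arguments lead from there to the linear program:

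- A mean-width bound turns approximate recovery into exact recovery.
- A bound on the Lagrange multipliers restores exact feasibility. See [13] for a related use of restricted isometry.
- Resampling the slack constraints removes the regularization and determines the norm of $\widehat x$.

Section II states the assumptions and theorems. Section III evaluates the formulas in several cases, and Section IV concludes. The proofs are in the appendix.

## II. Main Results

### A. Technical Assumptions

Throughout, $m/n\to\alpha>1$, and the rows $a_i^T$ of the matrix $A$ are independent copies of $a^T$. The vectors $\xi$ and $\eta$ are deterministic. They and the law of $a$ depend on $n$, and hence so does $\alpha_c$. We use the following conditions.

**(A.1)** $\mathbb Ea=0$ and $\mathbb Eaa^T=\mathrm{Id}$. The variables $(a^Tu)^2$ are uniformly integrable over all $n$ and all unit vectors $u$.

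**(A.2)** $\sup_{\|M\|\le1}\mathbb E|a^TMa-\operatorname{tr}M|=o(n)$, where $\|M\|$ is the operator norm.

**(A.3)** For some $\gamma>0$, w.h.p. $\|A^T\nu\|\ge\gamma\sqrt n\,\|\nu\|$ for every $\nu$ with at most $\gamma n$ nonzero entries.

**(A.4)** $\lim_{t\downarrow0}\limsup_n\mathbb P(y\le t)=0$.

**(A.5)** For some $\kappa>0$ and all large $n$, $\mathbb E(s\,a^Th)_+\ge\kappa\|h\|$ whenever $\eta^Th\ge0$.

Condition (A.2) is a standard hypothesis for the Marchenko–Pastur law [14]. Condition (A.5) says that PhaseMax would identify $\xi$ stably from infinitely many measurements.

We call the ensemble *i.i.d.* if the entries of $a$ are independent copies of a fixed centered variable of variance one. We call it *log-concave* if $a$ is centered, isotropic and log-concave.

**Proposition 1.** *Conditions (A.1)–(A.3) hold for i.i.d. ensembles, for log-concave ensembles, and for Kronecker products $a=g\otimes g'$ of two independent standard Gaussian vectors of equal dimension. If $\liminf\rho>0$, then (A.4) and (A.5) hold in each of the following cases:*

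1. *The ensemble is log-concave.*
2. *The ensemble is i.i.d. with an everywhere positive density.*
3. *The ensemble is i.i.d. and $\|\xi\|_\infty\to0$.*

### B. A Deterministic Convex Program

For $\mu\in\mathbb R^n$ and $r\ge0$, define the convex function
$$\Phi(\mu,r)=\sqrt\alpha\,\big\|(|a^T\mu+rG|-y)_+\big\|_{L^2}-r .$$
The deterministic counterpart of (1) is
$$V=\max\{\eta^T\mu:\ r\ge0,\ \Phi(\mu,r)\le0\}. \tag{4}$$
Here $\mu$ represents the deterministic part of the estimate, and $r$ the length of its random part.

### C. Exact Asymptotic Performance

**Theorem 1 (phase transition).** *Assume (A.1), (A.2) and (A.5).*

*(a) If $\alpha>\limsup\alpha_c$, then w.h.p. $\xi$ is the unique solution of (1).*

*(b) Suppose that $\alpha<\liminf\alpha_c$ and that (A.3) and (A.4) hold. Then $\liminf(V-\rho)>0$, and $\eta^T\widehat x-V\to0$ in probability. In particular, every solution satisfies $\mathrm{NMSE}_n\ge(V-\rho)^2-o_P(1)$.*

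**Theorem 2 (error).** *In the setting of Theorem 1(b), program (4) has a unique maximizer $(\mu^*,r^*)$ for large $n$. Suppose that the ensemble is i.i.d. or log-concave. Then, for any solution $\widehat x$ and any bounded deterministic sequence of vectors $b$,*
$$b^T(\widehat x-\mu^*)\to0,\qquad\|\widehat x-\mu^*\|-r^*\to0$$
*in probability. Consequently,*
$$\mathrm{NMSE}_n=\min_\pm\|\mu^*\pm\xi\|^2+(r^*)^2+o_P(1). \tag{5}$$

For log-concave ensembles, the two theorems thus cover every signal and every initial guess with $\rho$ bounded away from zero.

*Remark.* Condition (A.3) cannot be dropped from Theorem 1(b). Fix $\rho\in(0,1)$ and start from a Gaussian vector. With probability $n^{-1/2}$, delete its component orthogonal to $\operatorname{span}(\xi,\eta)$. Otherwise, rescale that component to preserve isotropy. The other four conditions hold, and $\alpha_c$ tends to the Gaussian value, which exceeds $2$.

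However, w.h.p. $\eta$ lies in the interior of the planar cone spanned by two of the short vectors $s_ia_i$. This forces $\widehat x-\xi$ to be orthogonal to that plane. Wendel's theorem [15] then gives $\widehat x=\xi$ w.h.p. for every $\alpha>2$.

## III. Explicit Formulas

Fix $\rho\in(0,1)$ and write $\eta=\rho\xi+\sqrt{1-\rho^2}\,u$, where $u\perp\xi$ is a unit vector. Programs (3) and (4) become low-dimensional under the following condition.

**(R)** The pair $(a^T\xi,a^Tu)$ converges in law to $(X,G')$, where $X\neq0$ a.s. and $G'\sim N(0,1)$ is independent of $X$. For every bounded sequence $b\perp\xi,u$, each joint subsequential limit $W$ of $a^Tb$ satisfies $\mathbb E[W\mid X,G']=0$.

**Corollary 1.** *Assume (A.1)–(A.3) and (R), and put $k=\sqrt{1-\rho^2}/\rho$. Then (A.4) and (A.5) hold, and $\alpha_c\to\bar\alpha_c$, where*
$$\frac1{\bar\alpha_c}=\min_{t\ge0}\ \mathbb E\Big(\sqrt{1+t^2}\,G-kt|X|\Big)_+^2 . \tag{6}$$
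*For i.i.d. and log-concave ensembles with $\alpha<\bar\alpha_c$, the NMSE tends to $(1-|\vartheta|)^2+t^2+r^2$. Here $(\vartheta,t,r)$ maximizes $\rho\vartheta+\sqrt{1-\rho^2}\,t$ subject to $r\ge0$ and*
$$\alpha\,\mathbb E\Big(\big|\vartheta X+\sqrt{t^2+r^2}\,G\big|-|X|\Big)_+^2\le r^2. \tag{7}$$
*Condition (R) holds in the following cases.*

1. *The ensemble is i.i.d. and $\|\xi\|_\infty,\|u\|_\infty\to0$. Then $X\sim N(0,1)$.*
2. *The pair $(\xi,u)$ is a uniformly random orthonormal pair, independent of $A$. Then (R) holds in probability, with $X\sim N(0,1)$.*
3. *The ensemble is i.i.d. with no atom at zero, $\xi=e_1$, and $\|u\|_\infty\to0$. Then $X$ has the law of an entry.*

**The universal case.** Let $X$ be Gaussian. Define $\theta\in(\arcsin\rho,\pi/2]$ by $\cot\theta=kt/\sqrt{1+t^2}$. In polar coordinates, the expectation in (6) becomes
$$\frac{1-\rho^2}{\pi}\cdot\frac{\theta-\sin\theta\cos\theta}{\sin^2\theta-\rho^2}.$$
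Its derivative has the sign of $1-\rho^2-\theta\cot\theta$. The minimum is therefore attained where $\theta\cot\theta=1-\rho^2$, and it equals $\theta/\pi$. This is (2). In cases 1 and 2, the threshold and the error given by the corollary are thus those of Gaussian sensing vectors. As $\rho\to0$, we have $\bar\alpha_c\sim\pi/(\sqrt3\,\rho)$.

**Non-universal cases.** In case 3, let $Q(b)=\mathbb E(G-b|X|)_+^2$. Substituting $b=kt/\sqrt{1+t^2}$ in (6) gives
$$Q(k)\ \le\ \frac1{\bar\alpha_c}=\min_{0\le b<k}\frac{Q(b)}{1-b^2/k^2}\ \le\ \frac{Q(ck)}{1-c^2}\qquad(0<c<1).$$
For $\pm1$ entries, $\log Q(b)\sim-b^2/2$, and so
$$\log\bar\alpha_c\sim\frac1{2\rho^2}\qquad(\rho\to0).$$
If instead $\mathbb P(|X|\le t)\asymp t^p$ near zero, then $Q(b)\asymp b^{-p}$ and $\bar\alpha_c\asymp\rho^{-p}$. For $p<1$ and small $\rho$, this signal needs far fewer measurements than it does with Gaussian vectors.

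## IV. Conclusion

We have located the phase transition of PhaseMax for every ensemble, signal and initial guess satisfying (A.1)–(A.5). For i.i.d. and log-concave ensembles we have also computed the error below the transition. The Gaussian formulas describe typical signals and initial guesses, while (3) and (5) also cover the exceptional ones. We have not proved (5) for other ensembles with dependent entries, and we make no claim at the critical point.

## Appendix: Technical Details

### A. Preliminaries

Random quantities converge in probability unless stated otherwise. Euclidean projection is denoted by $\Pi$. Isotropy gives $\|\mathbb E[fa]\|\le\|f\|_{L^2}$ for every scalar random variable $f$.

Given finitely many bounded deterministic sequences $b\in\mathbb R^n$, *passing to the limit* means taking a subsequence along which the variables $a^Tb$ converge jointly in law and the bounded scalars involved converge. By (A.1), expectations of continuous functions of at most quadratic growth then converge too. We write $q$ for the limit of $a^T\xi$. Under (A.4), $q\ne0$ a.s.

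Let $b_1,\dots,b_N$ be i.i.d. random vectors and $L$ a subspace. Let the functions $f_b$ be $1$-Lipschitz with $f_b(0)=0$. Symmetrization and contraction [16] give
$$\mathbb E\sup_{u\in L,\ \|u\|\le R}\Big|\frac1N\sum_i f_{b_i}(b_i^Tu)-\mathbb Ef_{b_1}(b_1^Tu)\Big|\le4R\sqrt{\frac{\mathbb E\|\Pi_Lb_1\|^2}{N}} . \tag{8}$$
In particular,
$$\Lambda:=\sup_{\|u\|\le1}n^{-1}\|Au\|_1=O_P(1). \tag{9}$$

**Lemma 1.** *Assume (A.1) and (A.2), and fix $\varepsilon\in(0,1/4)$. There is $t>0$ such that, w.h.p., for every $S\subseteq\{1,\dots,m\}$ with $|S|\ge(1-\varepsilon)n$, the matrix $M_S=n^{-1}\sum_{i\in S}a_ia_i^T$ has at most $3\varepsilon n$ eigenvalues below $t$.*

We write $L_S$ for the span of the corresponding eigenvectors.

*Proof.* By monotonicity, take $|S|=\lceil(1-\varepsilon)n\rceil$. Reveal the rows of $S$ in order. Call a row bad if its squared distance to the span of its predecessors is less than $\varepsilon n/2$. That span has codimension at least $\varepsilon n$, so by (A.2) a row is bad with conditional probability at most some $p_n\to0$. The probability that some $S$ has more than $\varepsilon n$ bad rows is at most $2^{m+n}p_n^{\varepsilon n}\to0$.

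Let $t<\varepsilon/2$. By the matrix determinant lemma, each good row increases $\log\det(\mathrm{Id}+M_S/t)$ by at least $\log(\varepsilon/2t)$. An eigenvalue $\lambda$ contributes at most $\log2$ to this quantity if $\lambda<t$, and at most $\log(1/t)+\lambda$ otherwise. Also, w.h.p. $\operatorname{tr}M_S\le2m$ for all $S$. If $j$ eigenvalues lie below $t$, then
$$(1-2\varepsilon)n\log\frac{\varepsilon}{2t}\le(n-j)\log\frac1t+n+2m .$$
For small $t$ this forces $j\le3\varepsilon n$. ∎

**Lemma 2.** *Under (A.1), (A.2) and (A.5), $\sup_{x\in\mathcal P}\|x\|=O_P(1)$.*

*Proof.* Let $L=L_{\{1,\dots,n\}}$ and $N=m-n$. Every $x\in\mathcal P$ satisfies $t\|x-\Pi_Lx\|^2\le n^{-1}\sum_i y_i^2=O_P(1)$.

The last $N$ rows are independent of $L$, and $\mathbb E|a^Tu|\ge\kappa\|u\|$ by (A.5). By (8), outside an event of probability $O(\sqrt\varepsilon)+o(1)$ we have $N^{-1}\sum_{i>n}|a_i^Tu|\ge\kappa\|u\|/2$ on $L$. Then
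$$\frac\kappa2\|\Pi_Lx\|\le\frac1N\sum_{i>n}y_i+\frac nN\Lambda\|x-\Pi_Lx\|=O_P(1).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### B. The Softened Problem

Attach to $a$ an interval $I_a=[l_-,l_+]$. We use either $I_a=[-y,y]$ or $I_a=\{z:sz\le0\}$. Write $d(z)=\operatorname{dist}(z,I_a)$, and $d_i$ for the function belonging to $a_i$.

For $\beta\ge1$ and $p(t)=\log(1+e^t)$, with $p(-\infty)=0$, define
$$\ell_a(z)=\frac{\chi_a}\beta\Big[p\big(\beta^2(z-l_+)\big)+p\big(\beta^2(l_--z)\big)\Big],\qquad\chi_a=\mathbf 1\{\|a\|^2\le2n\}.$$
By (A.2), $\mathbb P(\chi_a=0)\to0$. Direct calculation gives
$$\beta\chi_ad\le\ell_a\le\beta d+\frac2\beta,\quad|\ell_a'|\le\beta,\quad0\le\ell_a''\le\beta^3,\quad|\ell_a'''|\le\beta^2\ell_a'',\quad|\ell_a''''|\le\beta^4\ell_a''. \tag{10}$$
Write $\ell_i=\ell_{a_i}$. For a bounded deterministic sequence $v\in\mathbb R^n$, let $x$ minimize
$$F(x)=\frac1n\sum_{i=1}^m\ell_i(a_i^Tx)+\frac12\|x-v\|^2 .$$
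Since $F(x)\le F(0)$, both $F(x)$ and $\|x\|$ are bounded by a constant independent of $n$ and $\beta$. Put
$$\mu=\mathbb Ex,\quad w=x-\mu,\quad r^2=\mathbb E\|w\|^2,\quad z_i=a_i^Tx,\quad\psi_i=\ell_i'(z_i).$$
The optimality condition is
$$\frac1n\sum_i\psi_ia_i=v-x. \tag{11}$$

**Proposition 2.** *Assume (A.1) and (A.2), and fix $\beta$. There are deterministic $\tau\in(0,1]$, bounded away from zero, with the following properties. Let $Z=a^T\mu+rG$, let $U$ solve $U+\tau\ell_a'(U)=Z$, and let $\psi=\ell_a'(U)$.*

*(i) $\|w\|-r\to0$, $\|w\|_\infty\to0$ and $\|\mathbb Eww^T\|\to0$.*

*(ii) The pair $(a,G)$ can be realized with $a=a_1$ so that $z_1-U\to0$ and $\psi_1-\psi\to0$ in $L^2$. The variance of $m^{-1}\sum_ig(\psi_i)$ tends to zero uniformly over $1$-Lipschitz functions $g$.*

*(iii) Up to errors $o(1)$, measured in norm for the first identity,*
$$\alpha\mathbb E[\psi a]=v-\mu,\qquad\alpha\tau\mathbb E[\psi G]=(1-\tau)r, \tag{12}$$
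$$\alpha\mathbb E[\psi U]=v^T\mu-\|\mu\|^2-r^2,\qquad\alpha\tau^2\mathbb E\psi^2=r^2. \tag{13}$$

*Proof.* Constants in this proof may depend on $\beta$.

*Step 1: removing one row.* Let $\omega_i=\ell_i''(z_i)$ and $H=\mathrm{Id}+n^{-1}\sum_i\omega_ia_ia_i^T$. Let $F_i$, $x^{(i)}$, $\omega_j^{(i)}$ and $H_i$ be the objective, minimizer, curvatures and Hessian of the problem without row $i$. Write $\|u\|_{H_i}^2=u^TH_iu$, and set
$$\delta_i=x-x^{(i)},\qquad\tilde\delta_i=-\frac{\psi_i}nH_i^{-1}a_i,\qquad\varepsilon_i=\max_{j\ne i}\chi_{a_j}|a_j^T\tilde\delta_i|.$$
Since $\nabla F_i(x)=-\psi_ia_i/n$, strong convexity gives $\|\delta_i\|\le C/\sqrt n$. Also $\|\tilde\delta_i\|_{H_i}\le C/\sqrt n$ and $\varepsilon_i\le C$.

The vectors $\chi_{a_j}H_i^{-1}a_j/n$ are independent of $a_i$ and have norm at most $\sqrt{2/n}$. By (A.1), each term in the maximum exceeds a fixed positive level with probability $o(1/n)$. Hence $\mathbb E\varepsilon_i^2\to0$.

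Within distance $C/\sqrt n$ of $x^{(i)}$, the argument of every nonzero loss moves by $O(1)$. By (10), its second derivative stays within a constant factor of $\omega_j^{(i)}$. Taylor's formula therefore gives
$$\nabla F_i(x^{(i)}+\tilde\delta_i)-\nabla F_i(x)=\frac1n\sum_{j\ne i}R_ja_j,\qquad|R_j|\le C\varepsilon_i\,\omega_j^{(i)}|a_j^T\tilde\delta_i| .$$
Take the inner product with $\tilde\delta_i-\delta_i$. The left side is at least $c\|\tilde\delta_i-\delta_i\|_{H_i}^2$. Cauchy–Schwarz on the right side yields
$$\|\delta_i-\tilde\delta_i\|_{H_i}\le C\varepsilon_i/\sqrt n. \tag{14}$$
In particular, $\chi_{a_j}|a_j^T\delta_i|\le C\varepsilon_i$ for $j\ne i$, and so
$$e^{-C\varepsilon_i}H_i\preceq H-\omega_ia_ia_i^T/n\preceq e^{C\varepsilon_i}H_i. \tag{15}$$

*Step 2: concentration.* Let $f$ be either $\|x-\mu\|^2$ or $n^{-1}\sum_jg(\psi_j,\omega_j)$, with $g$ a fixed $C^2$ function. Let $f^{(i)}$ be its version without row $i$, with the same $\mu$. By (10), the first two derivatives of $g(\ell_j',\ell_j'')$ are at most $C\ell_j''$ in absolute value. In both cases,
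$$f-f^{(i)}=b^T\delta_i+O\big(\|\delta_i\|_{H_i}^2+1/n\big),$$
where $b$ is independent of $a_i$ and $|b^Tu|\le C\|u\|_{H_i}$ for all $u$.

Isotropy gives $\mathbb E(b^T\tilde\delta_i)^2\le C/n^2$. Together with (14), this shows $\mathbb E(f-f^{(i)})^2=o(1/n)$. The Efron–Stein inequality gives $\operatorname{Var}f\to0$. This proves $\|w\|-r\to0$. It also proves the variance claim in (ii), by approximation and the Arzelà–Ascoli theorem on $[-\beta,\beta]$.

*Step 3: the constant $\tau$.* Let $\hat\tau=n^{-1}\operatorname{tr}H^{-1}$. By (A.2), (15) and eigenvalue interlacing, both $a_i^TH_i^{-1}a_i/n$ and $a_i^T(H-\omega_ia_ia_i^T/n)^{-1}a_i/n$ equal $\hat\tau+o_P(1)$. The Sherman–Morrison formula and exchangeability give
$$1-\hat\tau=\frac1{n^2}\sum_i\omega_ia_i^TH^{-1}a_i=\frac1n\sum_i\frac{\omega_i\hat\tau}{1+\omega_i\hat\tau}+o_P(1).$$
By Step 2 and equicontinuity, $n^{-1}\sum_i\omega_it/(1+\omega_it)$ concentrates uniformly in $t\in[0,1]$. Define $\tau$ by
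$$\tau+\alpha\,\mathbb E\frac{\omega_1\tau}{1+\omega_1\tau}=1. \tag{16}$$
The left side has slope at least one in $\tau$, so $\hat\tau-\tau\to0$. Moreover $\tau\ge(1+\alpha\beta^3)^{-1}$. From (14) we now obtain
$$z_1+\tau\ell_1'(z_1)=a_1^Tx^{(1)}+o_P(1). \tag{17}$$

*Step 4: the Gaussian component.* Let $\mathbb E_i$ denote conditioning on $a_1,\dots,a_i$. Then $w=\sum_i(\mathbb E_i-\mathbb E_{i-1})\delta_i$. Put
$$\Delta_i=(\mathbb E_i-\mathbb E_{i-1})\tilde\delta_i,\qquad\tilde w=\sum_i\Delta_i,\qquad\Sigma=\sum_i\mathbb E_{i-1}\Delta_i\Delta_i^T .$$
Orthogonality of martingale differences and (14) give $\mathbb E\|w-\tilde w\|^2\to0$.

For a unit vector $u$, we have $|nu^T\tilde\delta_i|\le\beta|(H_i^{-1}u)^Ta_i|$. It follows that $\mathbb E_{i-1}\Delta_i\Delta_i^T\preceq\beta^2n^{-2}\mathrm{Id}$, and that the variables $(nu^T\Delta_i)^2$ are uniformly integrable. Thus $\|\Sigma\|\le C/n$ and $\|\mathbb Eww^T\|\to0$.

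The variables $n(u^T\tilde w)^2$ are also uniformly integrable. To see this, split each $nu^T\Delta_i$ into a bounded martingale difference and one with small second moment. Apply Azuma's inequality to the first sum and orthogonality to the second. Hence $\mathbb P(|\tilde w_j|>t)=o(1/n)$ uniformly in $j$, for each $t>0$. This completes (i).

Next, $\|\tilde w\|^2-\operatorname{tr}\Sigma$ is the sum of the martingale differences
$$2\Delta_i^T\sum_{j<i}\Delta_j+\|\Delta_i\|^2-\mathbb E_{i-1}\|\Delta_i\|^2 .$$
Each has second moment $O(n^{-2})$, so $\operatorname{tr}\Sigma-r^2\to0$. For an independent row $a$, (A.2) then gives $a^T\Sigma a-r^2\to0$. Isotropy gives $a^T(x^{(1)}-\mu-\tilde w)\to0$.

These two convergences also hold conditionally on $a$, uniformly over a set of values with probability tending to one on which $\|a\|^2\le2n$. For such values, the martingale $\sum_ia^T\Delta_i$ has predictable variance $a^T\Sigma a$. It satisfies the Lindeberg condition by the uniform integrability above. The martingale central limit theorem [17, Cor. 3.1] shows that the conditional law of $a^T(x^{(1)}-\mu)$ given $a$ approaches $N(0,r^2)$.

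The pair $(a_1,x^{(1)})$ has the same law as $(a,x^{(1)})$. A quantile coupling, conditional on $a_1$, produces $G$ independent of $a_1$ with $a_1^Tx^{(1)}-Z\to0$. The map $Z\mapsto U$ is $1$-Lipschitz, so (17) gives $z_1-U\to0$. The convergence holds in $L^2$ by (A.1), because $z_1-a_1^Tx^{(1)}$ and $U-Z$ are bounded. This proves (ii).

*Step 5: the identities.* Taking expectations in (11) gives the first identity of (12). Taking its inner product with $x$ before averaging gives the first identity of (13).

The derivative of $\tau\psi$ with respect to $Z$ is $\tau\ell_a''(U)/(1+\tau\ell_a''(U))$. Gaussian integration by parts and (16) give the second identity of (12). Substituting $U=a^T\mu+rG-\tau\psi$ into the first identity of (13) gives the last one. ∎

**Lemma 3.** *In Proposition 2, $\lim_{\beta\to\infty}\limsup_n\|d(U)\|_{L^2}=0$. Moreover, for fixed $\beta$,*
$$\sqrt\alpha\,\|d(Z)\|_{L^2}-r\le\sqrt\alpha\,\|d(U)\|_{L^2}+o(1).$$

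*Proof.* The bound on $F(x)$, (10) and (ii) give $\mathbb E[\chi_ad(U)]\le C/\beta+o(1)$, with $C$ independent of $\beta$. For both choices of interval, $d(U)\le d(Z)\le|Z|$. The variables $Z^2$ are uniformly integrable over $n$ and $\beta$, so the first claim follows. The second follows from $d(Z)\le d(U)+\tau|\psi|$ and (13). ∎

### C. Proof of Theorem 1(a)

Choose $\alpha'$ with $\limsup\alpha_c<\alpha'<\alpha$. For arbitrary $\mu$ and $r\ge0$, put
$$\phi=\big(\sqrt{\alpha'}\,\|(s\,a^T\mu+rG)_+\|_{L^2}-r\big)_+,\qquad e=(-\eta^T\mu)_+,\qquad\mu'=\mu+e\eta .$$
Since $\eta^T\mu'\ge0$, formula (3), Jensen's inequality and (A.5) give
$$\max\Big\{\frac r{\sqrt{\alpha_c}},\ \kappa\|\mu'\|\Big\}\le\|(s\,a^T\mu'+rG)_+\|_{L^2}\le\frac{r+\phi}{\sqrt{\alpha'}}+e .$$
Thus $r\le C(\phi+e)$, and then $\sigma\|\mu\|\le\phi+e$ for a constant $\sigma>0$. Considering the two signs of $\eta^T\mu$ separately, we get
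$$\eta^T\mu+\sigma\|\mu\|\le C\phi. \tag{18}$$

Let $m'=\lfloor\alpha'n\rfloor$ and $\mathcal C=\{h:s_ia_i^Th\le0\text{ for }i\le m'\}$. Apply Proposition 2 to the first $m'$ rows, with $I_a=\{z:sz\le0\}$ and $v=\eta+\sigma u$. Here $u$ is any deterministic sequence of unit vectors.

For $h\in\mathcal C$ with $\|h\|\le1$, compare $F(x)\ge\frac12\|v\|^2-v^Tx$ with the value of $F$ at $(v^Th)_+h$. This gives
$$(v^Th)_+^2\le4\alpha'/\beta+2v^Tx .$$
Take the supremum over $h$ and then the expectation. By (18), $v^T\mu\le C\phi$. By Lemma 3, $\phi$ vanishes as $n\to\infty$ and then $\beta\to\infty$. Hence the set
$$\mathcal T=\{h\in\mathcal C:\ \|h\|\le1,\ \eta^Th\ge0\}$$
satisfies $\mathbb E\sup_{h\in\mathcal T}u^Th\to0$, uniformly in the unit vector $u$.

Averaging over $u$ shows that $\mathcal T$ has Gaussian width $o_P(\sqrt n)$. By Sudakov's inequality [16], for each $\varepsilon>0$ the unit vectors in $\mathcal T$ have an $\varepsilon$-net of size $e^{o_P(n)}$.

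The remaining $N=m-m'$ rows are independent of this net. For a net point $h$, the variables $(s_ia_i^Th)_+$ are nonnegative, with mean at least $\kappa$ and second moment at most one. Their average is less than $\kappa/2$ with probability at most $e^{-N\kappa^2/8}$. A union bound and (9) show that, w.h.p.,
$$\frac1N\sum_{i>m'}(s_ia_i^Th)_+\ge\frac\kappa2-\frac nN\Lambda\varepsilon\qquad\text{for all unit }h\in\mathcal T .$$
Since $\varepsilon$ is arbitrary, w.h.p. no nonzero $h$ satisfies both $\eta^Th\ge0$ and $s_ia_i^Th\le0$ for all $i\le m$. Every $h\in\mathcal P-\xi$ satisfies the latter inequalities. So $\xi$ is the unique solution. ∎

### D. Stability of the Deterministic Program

In this subsection and the next two, we assume the hypotheses of Theorem 1(b) and take $I_a=[-y,y]$. Applying (A.5) to $b-c\xi$ gives
$$\eta^Tb-c\rho\le\kappa^{-1}\,\mathbb E(|a^Tb|-cy)_+\qquad(b\in\mathbb R^n,\ c\ge0). \tag{19}$$

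**Lemma 4.** *For large $n$, program (4) has a unique maximizer, and $V-\rho$ and $r^*$ are bounded away from zero. Suppose that a deterministic sequence satisfies*
$$\Phi(\mu,r)\le o(1),\qquad\eta^T\mu\ge V-o(1). \tag{20}$$
*Then $\|\mu-\mu^*\|+|r-r^*|\to0$ and $\Phi(\mu,r)\to0$.*

*Proof.* The function $\Phi$ is Lipschitz uniformly in $n$, and $\Phi(\mu,r)\ge(\sqrt\alpha-1)\|(\mu,r)\|-\sqrt\alpha$. So maximizers exist, and sequences satisfying (20) are bounded.

By (A.5), the infimum in (3) is attained at a vector of norm at most $1/\kappa$. Add a small fixed multiple of $\eta$ to it. We obtain a bounded $\mu_1$ and a constant $c>0$ such that $\eta^T\mu_1\ge c$ and $\sqrt\alpha\|(sY)_+\|_{L^2}\le1-c$, where $Y=a^T\mu_1+G$. For $t>0$,
$$d(a^T\xi+tY)\le t(sY)_++t(|Y|-2y/t)_+ .$$
By (A.1) and (A.4), a small fixed $t$ gives $\Phi(\xi+t\mu_1,t)\le0$ for large $n$. Hence $V\ge\rho+ct$. Jensen's inequality and (19) now show that $r$ is bounded away from zero under (20).

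Condition (20) also forces $\Phi(\mu,r)\to0$. Otherwise, adding a fixed multiple of $\eta$ to $\mu$ would give a feasible point with value above $V$.

Take two sequences satisfying (20). Their midpoint satisfies (20) as well. Pass to the limit, obtaining $Z=W+rG$ and $Z'=W'+r'G$. Then
$$\sqrt\alpha\|d(Z)\|_{L^2}=r,\qquad\sqrt\alpha\|d(Z')\|_{L^2}=r',\qquad\sqrt\alpha\,\Big\|d\Big(\frac{Z+Z'}2\Big)\Big\|_{L^2}=\frac{r+r'}2 .$$
Since $d$ is convex, equality holds in the triangle inequality for $d(Z)+d(Z')$. Thus $d(Z)/r=d(Z')/r'$ a.s.

As functions of $G$, the two sides vanish exactly on intervals with centers $-W/r$ and $-W'/r'$, and half-lengths $|q|/r$ and $|q|/r'$. So $r=r'$ and $W=W'$, which means that the two sequences merge. The same argument at fixed $n$ proves uniqueness. ∎

### E. Proof of Theorem 1(b)

Apply Proposition 2 with $v=K\eta$, for now with $K\ge1$ and $\beta$ fixed. Let $x_0=\Pi_{\mathcal P}v$.

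*Step 1: near-optimality of $(\mu,r)$.* Convexity and $\ell_a(\pm y)\le2/\beta$ give
$$y|\ell_a'(z)|\le z\ell_a'(z)+2/\beta. \tag{21}$$
Let $Z^*=a^T\mu^*+r^*G$. Since $|Z^*|\le y+d(Z^*)$ and $\sqrt\alpha\|d(Z^*)\|_{L^2}\le r^*$,
$$\alpha\mathbb E[\psi Z^*]\le\alpha\mathbb E[\psi U]+2\alpha/\beta+\sqrt\alpha\|\psi\|_{L^2}\,r^* .$$
Substitute (12) and (13). The terms $rr^*/\tau$ cancel, leaving
$$K\eta^T(\mu^*-\mu)\le\mu^T\mu^*+rr^*-\|\mu\|^2-r^2+2\alpha/\beta+o(1)\le C+o(1), \tag{22}$$
where $C$ is independent of $K$ and $\beta$.

*Step 2: restoring feasibility.* Below, $C_K$ denotes constants independent of $\beta$. Let $x'=\Pi_{\mathcal P}x$. The optimality conditions give $x-x'=A^T\nu$, with $\nu_ia_i^Tx'=y_i|\nu_i|$. Since $0\in\mathcal P$,
$$\|A^T\nu\|\le C_K,\qquad\sum_iy_i|\nu_i|=(x-x')^Tx'\le C_K .$$
Let $J$ be the set of rows with $\|a_i\|^2>2n$ or $y_i\le t$. For small fixed $t$, (A.2) and (A.4) give $|J|\le\gamma n/2$ w.h.p. We also have $\|\nu_{J^c}\|_1\le C_K/t$.

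We use Maurey's sampling argument, as in [18]. Draw $N=\lfloor\gamma n/2\rfloor$ independent vectors, each equal to $\|\nu_{J^c}\|_1\operatorname{sign}(\nu_i)e_i$ with probability $|\nu_i|/\|\nu_{J^c}\|_1$, for $i\notin J$. Let $\tilde\nu$ be $\nu_J$ plus their average. This vector has mean $\nu$ and at most $\gamma n$ nonzero entries. By (A.3), with expectation over the sampling only,
$$\gamma^2n\|\nu\|^2\le\mathbb E\|A^T\tilde\nu\|^2\le\|A^T\nu\|^2+\frac{2n}N\|\nu_{J^c}\|_1^2\le C_K .$$
Consequently, w.h.p.,
$$\|x-x'\|^2=\sum_i(\nu_iz_i-y_i|\nu_i|)\le C_K\Big(\frac1n\sum_id_i(z_i)^2\Big)^{1/2}.$$
By Proposition 2(ii) and Lemma 3, the right side vanishes as $n\to\infty$ and then $\beta\to\infty$. The projection inequality and $F(x)\le F(x_0)$ give
$$\|x'-x_0\|^2\le\|x'-v\|^2-\|x_0-v\|^2\le C_K\|x-x'\|+\frac{4m}{\beta n}.$$
So $\|x-x_0\|$ vanishes in the same iterated limit.

*Step 3: a diagonal sequence.* For each integer $K$, choose $\beta_K\ge K$ so large that the limiting errors in Lemma 3 and Step 2 are at most $1/K$. Random errors are measured in a metric for convergence in probability. Now let $K=K_n\to\infty$ slowly, with $\beta=\beta_K$.

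If the growth is slow enough, statements (i)–(iii) of Proposition 2 remain valid, although $\tau$ may now tend to zero. Furthermore,
$$\|d(U)\|_{L^2}\to0,\qquad\|x-x_0\|\to0,$$
and (20) holds by Lemma 3 and (22). Lemma 4 gives
$$\|\mu-\mu^*\|+|r-r^*|\to0. \tag{23}$$
With (i), this shows $\eta^Tx_0-V\to0$. Finally, $\|x_0-K\eta\|\le\|\widehat x-K\eta\|$ implies
$$\eta^Tx_0\le\eta^T\widehat x\le\eta^Tx_0+\|\widehat x\|^2/(2K).$$
Lemma 2 yields $\eta^T\widehat x-V\to0$. The error bound follows from $\|\widehat x\pm\xi\|\ge\eta^T\widehat x-\rho$. ∎

### F. Proof of Theorem 2

Keep the diagonal sequence, and put $h=\widehat x-x_0$. In view of (23), Proposition 2(i) and $\|x-x_0\|\to0$, it suffices to prove $\|h\|\to0$.

*Step 1: the multipliers.* Let $\lambda=\tau\psi=Z-U$, $\lambda_i=\tau\psi_i$ and $\bar\lambda=Z-\Pi_{I_a}Z$. By (13) and $\Phi(\mu,r)\to0$,
$$\|Z-\Pi_{I_a}U\|_{L^2}\le\|\lambda\|_{L^2}+o(1)=\|d(Z)\|_{L^2}+o(1).$$
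On the other hand, $|Z-\Pi_{I_a}U|^2\ge d(Z)^2+|\Pi_{I_a}U-\Pi_{I_a}Z|^2$. Hence $U-\Pi_{I_a}Z\to0$ and $\lambda-\bar\lambda\to0$ in $L^2$.

Multiplying the first identity of (12) by $\tau$ gives $\tau K=O(1)$, so $\tau\to0$. The second identity, together with $\mathbb E[\bar\lambda G]=r\,\mathbb P(|Z|>y)$, gives
$$\mathbb P(|Z|>y)\to1/\alpha. \tag{24}$$
Since $r$ is bounded below, we also have $\mathbb P\big(\big||Z|-y\big|\le t\big)=O(t)$.

*Step 2: about $n$ constraints are nearly active, and $h$ nearly vanishes on them.* For $x'\in\{x_0,\widehat x\}$, (11) and (21) give
$$\frac1n\sum_i\big(y_i|\lambda_i|-\lambda_ia_i^Tx'\big)\le\tau(K\eta-x)^T(x-x')+\frac{2m}{\beta n}\to0. \tag{25}$$
Every summand on the left is nonnegative. For fixed $t>0$, define
$$T=\{i:|\lambda_i|>t\},\qquad S=\{i:y_i-|a_i^Tx_0|\le t\}.$$
By (25), $|T\setminus S|=o_P(n)$ and $n^{-1}\sum_{i\in T}|a_i^Th|\to0$. By Proposition 2(ii) and (24), $|T|/n=1+O(t)+o_P(1)$.

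Exchangeability and (9) give $a_1^Tx_0-z_1\to0$. Therefore
$$\mathbb P(1\in S\setminus T)\le\mathbb P\big(\big||Z|-y\big|\le2t\big)+o(1)=O(t)+o(1).$$
Let $t=t_n\to0$ slowly. Then $|S|/n\to1$ and $n^{-1}\sum_{i\in S}\min(1,|a_i^Th|)\to0$. Since $|a_i^Th|\le2y_i$, (A.1) upgrades the second statement to $h^TM_Sh\to0$. For each fixed $\varepsilon$, Lemma 1 now gives
$$\dim L_S\le3\varepsilon n\ \text{ w.h.p.},\qquad\|h-\Pi_{L_S}h\|\to0. \tag{26}$$

*Step 3: resampling the slack constraints.* For a fixed index set $S_0$, project $v$ onto the polyhedron defined by the rows in $S_0$ alone. The event $S=S_0$ occurs exactly when, at this point, the rows in $S_0$ have slack at most $t_n$ and all other rows have slack greater than $t_n$. On this event the point equals $x_0$.

Condition on $S$ and on the rows in $S$. Then $x_0$ and $L_S$ are fixed. The other $N=m-|S|$ rows are i.i.d., with the law of $a$ conditioned on
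$$B=\{y-|a^Tx_0|>t_n\}.$$
Let $\mathbb P_a$ and $\mathbb E_a$ refer to a fresh row, and put $p_B=\mathbb P_a(B)$. Define
$$\Psi(u)=\mathbb E_a\big[\mathbf 1_B\,d(a^T(x_0+u))\big],\qquad\widehat\Psi(u)=\frac{p_B}N\sum_{i\notin S}d_i(a_i^T(x_0+u)).$$
We have $\mathbb E_a[\|\Pi_{L_S}a\|^2\mid B]\le\dim L_S/p_B$ and $N/n\to\alpha-1>0$. By (8), the supremum of $|\Psi-\widehat\Psi|$ over the ball of radius $R$ in $L_S$ has conditional expectation $O(R\sqrt\varepsilon)$, w.h.p.

Feasibility of $\widehat x$ gives $\widehat\Psi(h)=0$. By (9) and (26), replacing $h$ with $\Pi_{L_S}h$ changes both functions by $o_P(1)$. Since $\|h\|=O_P(1)$ and $\varepsilon$ is arbitrary,
$$\mathbb E_a\big[\mathbf 1_B\,(|a^T\widehat x|-y)_+\big]\to0. \tag{27}$$

*Step 4: identifying $\widehat x$.* Suppose that $\|h\|$ does not tend to zero. Take a subsequence along which it stays away from zero with probability bounded below, and along which the convergences used below hold almost surely. By Lemma 2, there are $c,R>0$ such that, with positive probability, $c\le\|h\|\le R$ infinitely often. Fix such an outcome and the corresponding subsequence. Then $x_0$ and $\widehat x$ are bounded deterministic sequences.

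The vector $w_0=x_0-\mu$ satisfies
$$\|w_0\|-r\to0,\qquad\|w_0\|_\infty\to0,\qquad w_0^T\xi\to0,\qquad w_0^T\mu\to0 .$$
Put $\theta=\widehat x^Tw_0/\|w_0\|^2$ and $b=\widehat x-\theta x_0$, so that $w_0^Tb\to0$. Pass to the limit, and let $(q,W,Z_0)$ be the limit of $(a^T\xi,a^Tb,a^Tx_0)$. By (27) and Fatou's lemma,
$$\mathbb P\big(|Z_0|<|q|,\ |W+\theta Z_0|>|q|\big)=0. \tag{28}$$
We claim that, almost surely,
$$|W+\theta z|\le|q|\qquad\text{for every }z\text{ with }|z|<|q|. \tag{29}$$

For an i.i.d. ensemble, Lemma 5 below shows that the limit of $a^Tw_0$ is a nondegenerate Gaussian, independent of the limit of $(a^T\xi,a^Tb,a^T\mu)$. So $Z_0$ has an everywhere positive density given $(q,W)$, and (29) follows.

For a log-concave ensemble, the limit is centered and log-concave. It therefore has a density on a subspace $E\subseteq\mathbb R^3$, and this density is positive near the origin. The event in (28) is an open cone, so it does not meet $E$. Any linear relation $c_1q+c_2W+c_3Z_0=0$ means that $\|c_1\xi+c_2b+c_3x_0\|\to0$. The inner product with $w_0$ then gives $c_3=0$. Thus $E$ contains $(0,0,1)$, and (29) follows again.

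Since $q\ne0$ a.s., (29) gives $|\theta|\le1$ and $|W|\le(1-|\theta|)|q|$. Apply (19) with $c=1-|\theta|$. In the limit,
$$(1-\theta)V=\lim\eta^Tb\le(1-|\theta|)\rho\le(1-\theta)\rho .$$
As $V>\rho$, we conclude that $\theta=1$ and $W=0$. Then $\|b\|\to0$ and $\|h\|\to0$, a contradiction. ∎

### G. Proofs of Proposition 1 and Corollary 1

**Lemma 5.** *Let the ensemble be i.i.d. If $b$ and $w$ are bounded deterministic sequences with $\|w\|_\infty\to0$ and $b^Tw\to0$, then*
$$\mathbb Ee^{\mathrm ia^T(b+w)}=e^{-\|w\|^2/2}\,\mathbb Ee^{\mathrm ia^Tb}+o(1).$$

*Proof.* Let $J=\{j:b_j^2>\|w\|_\infty\}$. Then $\|w_J\|^2\le\|b\|^2\|w\|_\infty\to0$. Factor both characteristic functions over $J$ and $J^c$, and apply Lindeberg's theorem on $J^c$. ∎

*Proof of Proposition 1.* Consider first an i.i.d. ensemble. Split each entry into a bounded centered part and a centered part of variance at most $\varepsilon$. For the bounded part, marginals have bounded fourth moments and the quadratic forms in (A.2) have variance $O(n)$. The other part changes marginals by $O(\sqrt\varepsilon)$ in $L^2$ and quadratic forms by $O(n\sqrt\varepsilon)$ in $L^1$. This gives (A.1) and (A.2).

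For (A.3) we use the small-ball argument of [18]. By uniform integrability, there is $c_0>0$ such that each column $A_j$ satisfies $\mathbb P(|A_j^T\nu|\ge c_0)\ge c_0$ for all unit $\nu$. As $\nu$ ranges over $\gamma n$-sparse vectors, these events cut out at most $e^{O(n\gamma\log(1/\gamma))}$ subsets of any $n$ points. For small $\gamma$, the Vapnik–Chervonenkis inequality shows that, w.h.p., each such event contains at least $c_0n/2$ columns. Hence $\|A^T\nu\|^2\ge c_0^3n/2$.

For the other two ensembles we use [20, Thm. 3.1], in the following form. Suppose that the marginals have uniformly bounded moments of some order greater than four, that $m/n\ge1$ is bounded, and that $\max_i|\|a_i\|^2/n-1|\to0$. Then, w.h.p., $A^T/\sqrt n$ has restricted isometry constant at most $1/2$ at a sparsity proportional to $n$. This implies (A.3).

Log-concave marginals have bounded moments of every order. The thin-shell bound of [19] states that
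$$\mathbb P\big(\big|\|a\|-\sqrt n\big|\ge t\sqrt n\big)\le Ce^{-c\sqrt n\min(t^3,t)},$$
which gives the condition on the norms. Applied to orthogonal projections of $a$, it also gives (A.2) for projection matrices. Every $0\preceq M\preceq\mathrm{Id}$ is a convex combination of these, so (A.2) follows.

For $g\otimes g'$, the moment bounds follow from Gaussian hypercontractivity, and the norm condition from $\|a\|=\|g\|\|g'\|$. Condition (A.2) follows from the variance bound for Gaussian quadratic forms, applied first in $g$ and then in $g'$.

It remains to check (A.4) and (A.5). In the i.i.d. cases, pass to a subsequence on which either $\|\xi\|_\infty\to0$ or, after relabeling, $\xi_1$ has a nonzero limit. In all three cases $q$ has a density, which gives (A.4).

If (A.5) fails, there are unit vectors $h$ with $\eta^Th\ge0$ such that the limit $W$ of $a^Th$ satisfies $qW\le0$ a.s. Then $W$ is a multiple of $q$, for the following reasons.

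- A nondegenerate centered log-concave pair has positive density near the origin.
- If $\|\xi\|_\infty\to0$, Lemma 5 gives $W=cq+W'$, with $W'$ independent of the Gaussian $q$. Values of $q$ on both sides of zero force $W'=0$.
- If $\xi_1$ has a nonzero limit, condition on the contribution of the other entries. Then $q$ and $W$ are affine functions of a variable with full support, and their product is nonpositive. Hence $W=(h_1/\xi_1)q$.

Since $\mathbb EW^2=1$, we get $W=-q$, that is, $\|h+\xi\|\to0$. This contradicts $\eta^Th\ge0$ and $\liminf\rho>0$. ∎

*Proof of Corollary 1.* Condition (A.4) is immediate from (R). Every bounded sequence of vectors decomposes as $\vartheta\xi+tu+b$ with $b\perp\xi,u$, and its projection on $a$ has a limit $\vartheta X+tG'+W$.

Suppose that (A.5) fails. Then some such limit has unit second moment and satisfies $\rho\vartheta+\sqrt{1-\rho^2}\,t\ge0$ and $\operatorname{sign}(X)(\vartheta X+tG'+W)\le0$. Conditioning on $(X,G')$ gives $t=0$ and $\vartheta\le0$, so $\vartheta=0$. Now $\operatorname{sign}(X)W$ is nonpositive with mean zero. Hence $W=0$, a contradiction.

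By Jensen's inequality, deleting $b$ increases neither the objective of (3) nor $\Phi$ by more than $o(1)$. In (3), the best remaining choice is $\vartheta=-kt$ with $t\ge0$, which gives (6). For (4), Lemma 4 shows that the component $b$ of $\mu^*$ tends to zero. It also shows that any point satisfying (7) with value at least $\lim V$ is the limit of $(\mu^*,r^*)$. So that limit is the unique maximizer under (7), and (5) gives the stated error.

Cases 1 and 3 follow from Lemma 5. For case 2 we use a second-moment argument in the spirit of Hall and Li [21]. Let $w\sim N(0,\sigma^2\mathrm{Id}/n)$, let $a'$ be an independent copy of $a$, and put
$$J(w)=\mathbb E_a\big[\chi_ae^{\mathrm ia^Tw}a\big],\qquad c(a)=\chi_ae^{-\sigma^2\|a\|^2/2n}.$$
Then $c(a)\to e^{-\sigma^2/2}$, and
$$\mathbb E\|J(w)\|^2=\mathbb E\big[c(a)c(a')\,(a^Ta')\,e^{\sigma^2a^Ta'/n}\big].$$
Expand the exponential. The constant term contributes $\|\mathbb E[c(a)a]\|^2\to0$. The variables $\chi_a\chi_{a'}(a^Ta')^2/n$ are uniformly integrable, with mean tending to one. So the linear term tends to $\sigma^2e^{-\sigma^2}$, and the remainder vanishes.

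Also $\mathbb E\,w^TJ(w)\to\mathrm i\sigma^2e^{-\sigma^2/2}$. Together, these limits give
$$\mathbb E\big\|J(w)-\mathrm ie^{-\sigma^2/2}w\big\|^2\to0 .$$
The same calculation without the factor $a$ gives $\mathbb E_ae^{\mathrm ia^Tw}\to e^{-\sigma^2/2}$. Removing $\chi_a$ changes $J$ by $o(1)$.

Both maps are $1$-Lipschitz in $w$. The conclusions therefore hold for $w=t_1\xi+t_2u$, which is uniform on a sphere. Every subsequence has a further subsequence along which they hold almost surely for all rational $t_1,t_2$. Along it, $(a^T\xi,a^Tu)$ converges to a standard Gaussian pair, and $\mathbb E[We^{\mathrm i(t_1X+t_2G')}]=0$ for every limit $W$ as in (R). This is (R). ∎
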